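# Sharp Lasso Guarantees for α-Mixing Heavy Tailed Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong, Li and Tewari showed that the lasso estimates an $s$-sparse best linear predictor of a β-mixing subweibull time series at the iid rate. They require $T\gtrsim(s\log p)^{1/\gamma}$ and $T\gtrsim(\log pq)^{2/\gamma-1}$ observations, where $\gamma<1$ combines the mixing exponent $\gamma_1$ with the tail exponent. We prove that the requirement involving $s$ can be deleted and that the other one cannot be weakened. We also relax β-mixing to α-mixing, without loss in the prediction error for every $\gamma_1$ and without loss in the estimation error for $\gamma_1\ge1/2$, which includes geometric mixing. For smaller $\gamma_1$, the estimation bound under α-mixing alone needs a sample size linear in the sparsity up to a power of $\log pq$. Matching lower bounds identify the worst case squared error of the optimally tuned lasso as $s\{\log(pq)/T+(\log pq)^{2/\gamma}/T^2\}$.

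## 1 Introduction

Sparse regression is well understood for independent observations. A sample of size proportional to $s\log p$ suffices to recover $s$ coefficients out of $p$, even under rather heavy tails [12, 15]. The same holds for stable Gaussian time series [3].

Wong, Li and Tewari [20] gave lasso guarantees that need neither Gaussianity nor a parametric model. They consider $p$ regressors and $q$ responses with subweibull($\gamma_2$) tails, and β-mixing coefficients at most $2\exp(-c_0n^{\gamma_1})$. Put $1/\gamma=1/\gamma_1+2/\gamma_2$. Their main result bounds the squared error by a multiple of $s\log(pq)/T$, provided that
$$T\gtrsim(\log pq)^{2/\gamma-1}\qquad\text{and}\qquad T\gtrsim(s\log p)^{1/\gamma}.\tag{1}$$

This result has two limitations. First, the sample size grows faster than the sparsity. With geometric mixing and subexponential tails, (1) allows only $s\lesssim T^{1/3}/\log p$. Second, β-mixing is restrictive in high dimensions. Even for $p$ independent Gaussian AR(1) series the β-mixing coefficients deteriorate with $p$, whereas the α-mixing coefficients do not [9]. The treatment of α-mixing in [20] is confined to Gaussian processes.

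We address both limitations.

1. Under β-mixing, the second condition in (1) is unnecessary, and so is exact sparsity (Theorem 2).
2. Under α-mixing the same is true of the prediction error for all $\gamma_1>0$, and of the estimation error for all $\gamma_1\ge1/2$ (Theorem 2).
3. The first condition in (1) is necessary, however the penalty is chosen (Theorem 3).

One case is not fully settled. For $\gamma_1<1/2$ and α-mixing alone, our estimation bound is optimal when $T\gtrsim s(\log pq)^{1/\gamma_1-1}$, and we do not know whether this condition is needed. Also, unlike [20], we absorb the condition number of the design into the constants.

### 1.1 Summary of Related Work

For vector autoregressions with independent subweibull innovations, Halder and Michailidis [8] establish the restricted eigenvalue (RE) condition from about $(s\log p)^{2/\gamma_2}$ samples. Masini, Medeiros and Mendes [13] and Adamek, Smeekes and Wilms [1] allow broad forms of weak dependence. They control the Gram matrix entry by entry, which makes the sample size quadratic in $s$. Roy, Balasubramanian and Erdogdu [17] and Ziemann et al. [21] analyze empirical risk minimization under β-mixing by coupling with independent blocks, a tool that α-mixing does not provide. We know of no earlier lasso guarantee for general α-mixing subweibull designs that reaches sparsity of order $T/\log p$.

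Several of our ingredients are borrowed.

- The comparison with a population lasso, and the set $S$ of Section 2.3, follow van de Geer [19], who treats iid Gaussian and fixed designs.
- Proposition 3 adapts the golfing scheme of Gross [7] and Candès and Plan [5].
- Proposition 2 uses the trace exponential method of Ahlswede and Winter [2], and Maurey's sampling argument as in Oliveira's transfer principle [15].
- As in [20], scalar concentration comes from Merlevède, Peligrad and Rio [14]. Their theorem already covers α-mixing, so the sup norm deviation bound below is not new.

### 1.2 Organization of the Paper

Section 2 gives the assumptions and a deterministic master theorem. Section 3 verifies its conditions and states the lasso guarantees. Section 4 gives the lower bounds. Proofs are in the appendices.

## 2 Preliminaries

We observe $(X_t,Y_t)\in\mathbb R^p\times\mathbb R^q$ for $t=1,\dots,T$, stacked as the rows of $\mathbf X$ and $\mathbf Y$. The target and the estimator are
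$$\Theta^\star=\arg\min_\Theta\mathbb E\|Y_t-\Theta'X_t\|_2^2,\qquad
\hat\Theta\in\arg\min_\Theta\ \frac1T\|\mathbf Y-\mathbf X\Theta\|_F^2+\lambda\|\mathrm{vec}(\Theta)\|_1,$$
where $\lambda>0$. All results hold for every minimizer.

### 2.1 Notation

Let $\Sigma=\mathbb EX_tX_t'$ and $\hat\Gamma=\mathbf X'\mathbf X/T$. Write $\|v\|_\Sigma^2=v'\Sigma v$ and $\|v\|_T^2=v'\hat\Gamma v$. The vector $v_S$ equals $v$ on $S$ and vanishes elsewhere. Let $s$ be the number of nonzero entries of $\Theta^\star$, and $s_*\le s$ the largest number in one column.

For a random variable $U$, put $|U|_k=(\mathbb E|U|^k)^{1/k}$ and $\|U\|_\psi=\sup_{k\ge1}k^{-1/\gamma_2}|U|_k$. For a random vector $Z$, put $\|Z\|_\psi=\sup_{\|w\|_2=1}\|w'Z\|_\psi$.

Fix $\delta\in(0,1/2]$ and set
$$L=\lceil\log(2pq/\delta)\rceil,\qquad\lambda_0=\sqrt{\frac LT}+\frac{L^{1/\gamma}}T .$$
Positive constants $c,C$ may change from line to line. Unless stated otherwise, constants depend only on the parameters $c_0,\gamma_1,\gamma_2,\kappa$ below.

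### 2.2 Stationarity, Tail and Mixing Assumptions

**Assumption 1.** The process $(X_t,Y_t)_{t\in\mathbb Z}$ is strictly stationary and centered.

**Assumption 2.** For some $\gamma_2\in(0,2]$ and $\kappa>0$, we have $\|X_t\|_\psi\le1$, $\|Y_t\|_\psi\le1$ and $\Sigma\succeq\kappa I$.

**Assumption 3.** For some $c_0,\gamma_1>0$, we have $\alpha(n)\le2\exp(-c_0n^{\gamma_1})$ for all $n\ge1$.

We speak of *the β-mixing case* when $\beta(n)$ also obeys the bound in Assumption 3. This is the setting of [20].

Norm bounds $K_X,K_Y$ other than one are handled by rescaling, which multiplies $\lambda$ by $K_XK_Y$. If the tails have exponent $\gamma_2>2$, our results apply with exponent $2$. Larger exponents do not occur in well conditioned high dimensional problems: averaging $\mathbb E|w'X_t|^p$ over the unit sphere gives $\kappa\le Cp^{2/\gamma_2-1}$. We will use the inequality $1/\gamma\ge1+1/\gamma_1$.

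### 2.3 A Master Theorem

The lasso separates over the responses. Fix one response $y_t$, and let $\theta^\star,\hat\theta$ be the corresponding columns. Define the population lasso and its nearly active set by
$$\bar\theta=\arg\min_\theta\ \|\theta-\theta^\star\|_\Sigma^2+\lambda\|\theta\|_1,\qquad z=\frac2\lambda\Sigma(\theta^\star-\bar\theta),\qquad S=\{j:|z_j|>1/2\}.$$
These objects are deterministic. Put
$$W_t=y_t-X_t'\bar\theta,\qquad g=\frac1T\sum_{t=1}^T(X_tW_t-\mathbb EX_tW_t).$$

**Lemma 1.** Under Assumptions 1 and 2,
$$\|\bar\theta-\theta^\star\|_2^2+\lambda^2|S|\le C\sum_j\min\{(\theta_j^\star)^2,\lambda^2\}\le C'.$$

**Definition (RE relative to $S$).** The condition $\mathrm{RE}(S,\tau)$ holds with constant $C_0$ if
$$\|v\|_2^2\le C_0\big(\|v\|_T^2+\tau\|v_{S^c}\|_1^2\big)\quad\text{for all }v\in\mathbb R^p.$$

**Theorem 1 (Master theorem).** Suppose that $\|g\|_\infty\le\lambda/8$ and that, for some $r\ge0$,
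$$\langle g_S,v\rangle\le r\|v\|_T+\frac\lambda{16}\|v_{S^c}\|_1\quad\text{for all }v.\tag{2}$$
Then $\Delta=\hat\theta-\bar\theta$ satisfies $\|\Delta\|_T\le2r$ and $\|\Delta_{S^c}\|_1\le8r^2/\lambda$. If $\mathrm{RE}(S,\tau)$ also holds, then
$$\|\Delta\|_2^2\le C_0\big(4r^2+64\tau r^4/\lambda^2\big).$$

### 2.4 Proof Strategies

The power $(s\log p)^{1/\gamma}$ in (1) comes from applying a stretched exponential tail bound to $p^s$ directions. We avoid this step in three ways.

First, α-mixing makes the conditional moments of degree at most four nearly deterministic after a gap of order $L^{1/\gamma_1}$. Lower bounds on a Gram matrix need only these moments. This gives an RE condition that loses a factor $L^{1/\gamma_1}$ but no power of $s$.

Second, the noise in each half of the sample can be represented through the design in the other half, because α-mixing is symmetric under time reversal. This gives (2) with no logarithmic loss.

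Third, centering at $\bar\theta$ rather than $\theta^\star$ makes $\|\Delta_{S^c}\|_1$ smaller by a factor $L$. That quantity is squared in the RE condition, so the gain absorbs the loss $L^{1/\gamma_1}$ whenever $\gamma_1\ge1/2$.

### 2.5 Facts about Mixing Conditions

For σ-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$. Let $\beta(\mathcal A,\mathcal B)$ be the total variation distance between the joint law and the product of the marginals. The coefficients $\alpha(n)\le\beta(n)$ compare the process up to time $0$ with the process from time $n$ on.

**Fact 1 (Covariance inequality [6, §1.2]).** If $U$ is $\mathcal A$-measurable, $V$ is $\mathcal B$-measurable and $1/k+1/l=1/2$, then $|\mathrm{Cov}(U,V)|\le8\alpha(\mathcal A,\mathcal B)^{1/2}|U|_k|V|_l$. In particular,
$$\mathbb E\big|\mathbb E[V\mid\mathcal A]-\mathbb EV\big|\le8\alpha(\mathcal A,\mathcal B)^{1/2}|V|_2 .$$

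**Fact 2 (Berbee's coupling [4], iterated).** Suppose random vectors $V_1,\dots,V_n$ satisfy $\beta(\sigma(V_1,\dots,V_{i-1}),\sigma(V_i))\le b$ for all $i$. On an enlarged space there are independent $V_i^*$, distributed as $V_i$, with $\mathbb P(V_i^*\ne V_i)\le b$.

**Fact 3 ([14, Theorem 1 and Remark 1]).** Let $(\xi_t)$ be centered real variables that obey the mixing bound of Assumption 3 and satisfy $\mathbb P(|\xi_t|>x)\le\exp(1-x^{\gamma_2/2})$. For $n\ge4$ and $x\ge2$,
$$\mathbb P\Big(\Big|\sum_{t=1}^n\xi_t\Big|\ge x\Big)\le ne^{-x^\gamma/C}+2e^{-x^2/(Cn)}.$$

In stating Fact 3 we have bounded the variance parameter of [14] by Fact 1. The factor $2$ in Assumption 3 is harmless, since $\alpha(n)\le1/4$ gives $\alpha(n)\le\exp(-c_0n^{\gamma_1}/2)$.

## 3 Subweibull Random Vectors under α-Mixing

Assumptions 1–3 are in force in this section. In the three propositions, $S$ is any deterministic set of $d$ coordinates.

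**Proposition 1 (Deviation bound).** Let $W_t$ be a fixed linear function of $(X_t,Y_t)$ with $\|W_t\|_\psi\le\sigma$. For an interval $I\subseteq\{1,\dots,T\}$, put $g^I=T^{-1}\sum_{t\in I}(X_tW_t-\mathbb EX_tW_t)$. With probability at least $1-e^{-3L}$,
$$\|g^I\|_\infty\le C\sigma\lambda_0,\qquad\|g^I_S\|_2\le C\sigma\lambda_0\sqrt{\lceil d/L\rceil}.$$

The next two results assume that, for a sufficiently small constant $\epsilon_0>0$,
$$\max(d,1)\,\lambda_0^2\le\epsilon_0^2.\tag{3}$$

**Proposition 2 (RE).** Under (3), with probability at least $1-e^{-3L}$, the condition $\mathrm{RE}(S,\tau)$ holds with constant $C$ and $\tau=L^{1+1/\gamma_1}/T$. In the β-mixing case one may take $\tau=L/T$.

For $S=\emptyset$ this is the lower RE condition of [20], where the tolerance is of order $\log p/T^\gamma$.

**Proposition 3 (Directions determined by half of the sample).** Assume (3) and $d>L$. Let $u$ be a random vector supported on $S$. Suppose it is a function either of the observations with $t\le\lceil T/2\rceil$, or of those with $t>\lceil T/2\rceil$. With probability at least $1-2e^{-3L}$,
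$$|\langle u,v\rangle|\le C\|u\|_2\big(\|v\|_T+\lambda_0\|v_{S^c}\|_1\big)\quad\text{for all }v.$$

### 3.1 Estimation and Prediction Errors

Define
$$\mathcal R(\lambda)=\sum_{j,k}\min\{(\Theta^\star_{jk})^2,\lambda^2\}\le s\lambda^2 .$$

**Theorem 2 (Lasso guarantees).** Suppose Assumptions 1–3 hold. There are constants $A,C$ such that, if $T\ge L^{1/\gamma}$ and $\lambda\ge A\lambda_0$, then with probability at least $1-\delta$,
$$\frac1T\|\mathbf X(\hat\Theta-\Theta^\star)\|_F^2\le C\,\mathcal R(\lambda),\qquad
\|\hat\Theta-\Theta^\star\|_F^2\le C\,\omega\,\mathcal R(\lambda).$$
Here $\omega=1$ if $\gamma_1\ge1/2$, and $\omega=1$ for every $\gamma_1$ in the β-mixing case. Otherwise,
$$\omega=1+L^{1/\gamma_1-2}\min\{1,\ s_*L/T\}.$$

**Remark 1.** Take $\delta$ to be a negative power of $pq$, as in [20], and take $\lambda=A\lambda_0$. The first condition in (1) then gives $\mathcal R(\lambda)\lesssim s\log(pq)/T$. When $\omega=1$, this recovers the conclusion of [20] without the second condition. In particular, the lasso is consistent whenever $s=o(T/\log pq)$.

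**Remark 2.** The penalty can be scaled to the noise. Suppose each coordinate of $Y_t-\Theta^{\star\prime}X_t$ has ψ-norm at most $\sigma_0$, and $s_*\lambda_0^2\le c$. Then the theorem holds for every $\lambda\ge A\sigma_0\lambda_0$. Appendix B.4 covers this variant.

### 3.2 An Example

**Example 1 (Products of autoregressions).** Let the $p+q$ coordinates of $\xi_t$ be independent. Let each be a product of two independent unit variance Gaussian AR(1) series with coefficient $\phi\in(0,1)$. Split $\xi_t=(X_t,\varepsilon_t)$ and put $Y_t=\Theta'X_t+\varepsilon_t$, where $\Theta$ has operator norm at most one.

After rescaling, Assumptions 1–3 hold with $\gamma_1=\gamma_2=1$, uniformly in the dimension. However, $\beta(n)\to1$ as $p\to\infty$ for each fixed $n$, so the constants of [20] are not uniform (Appendix D). Theorem 2 gives the rate $s\log(pq)/T$ as soon as $T\gtrsim(\log pq)^5$. Even under β-mixing with the same exponents, (1) would also demand $T\gtrsim(s\log p)^3$.

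## 4 Lower Bounds

**Theorem 3.** Fix $c_0,\gamma_1>0$, $\gamma_2\in(0,2]$ and a sufficiently small $\kappa$. Let $p=q$ be sufficiently large, $1\le s\le\sqrt p$ and $T\ge(\log p)^{1/\gamma}$. Let $\lambda>0$ be any function of the data. Consider the event
$$\min\Big\{\frac1T\|\mathbf X(\hat\Theta-\Theta^\star)\|_F^2,\ \|\hat\Theta-\Theta^\star\|_F^2\Big\}\ \ge\ c\,s\Big(\frac{\log p}T+\frac{(\log p)^{2/\gamma}}{T^2}\Big).\tag{4}$$

(a) For some process satisfying Assumptions 1–3 with $s$-sparse $\Theta^\star$, the event (4) has probability at least $1/2$.

(b) For each $b>0$, there is such a process in the β-mixing case for which (4) has probability at least $p^{-b}$. Here $c$ and the threshold on $p$ also depend on $b$.

**Remark 3.** The right side of (4) matches $s\lambda_0^2$. Thus the lasso attains the iid rate over the whole class only if $T\gtrsim(\log pq)^{2/\gamma-1}$. Under β-mixing this is so at the confidence level used in [20], and under α-mixing it is so already at constant confidence. The first term in (4) is the usual minimax bound [16]. We claim the second term only for the lasso.

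## A Proof of the Master Theorem

Optimality of $\bar\theta$ means that $z$ is a subgradient of $\|\cdot\|_1$ at $\bar\theta$. Thus $\|z\|_\infty\le1$, $z_j\bar\theta_j=|\bar\theta_j|$ for every $j$, and $\bar\theta$ is supported on $S$.

*Proof of Lemma 1.* Let $\theta$ have $k$ nonzero entries. Coordinates outside its support contribute nonpositive terms to $\langle z,\theta-\bar\theta\rangle$. Hence
$$\|\theta^\star-\bar\theta\|_\Sigma^2+\|\theta-\bar\theta\|_\Sigma^2-\|\theta-\theta^\star\|_\Sigma^2=\lambda\langle z,\theta-\bar\theta\rangle\le\lambda\sqrt k\,\|\theta-\bar\theta\|_2\le\|\theta-\bar\theta\|_\Sigma^2+\frac{\lambda^2k}{4\kappa}.$$
Take $\theta_j=\theta_j^\star\mathbf 1\{|\theta^\star_j|>\lambda\}$ and use $\kappa I\preceq\Sigma\preceq CI$. This bounds $\|\bar\theta-\theta^\star\|_2^2$. Next,
$$\lambda^2|S|\le4\lambda^2\|z\|_2^2\le C\|\bar\theta-\theta^\star\|_2^2 .$$
Finally, $\kappa\|\theta^\star\|_2^2\le\mathbb Ey_t^2\le C$. ∎

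*Proof of Theorem 1.* Compare the lasso objective at $\hat\theta$ and $\bar\theta$. Since $\mathbb EX_tW_t=\lambda z/2$ and $\langle z,\bar\theta\rangle=\|\bar\theta\|_1$,
$$\|\Delta\|_T^2+\lambda\big(\|\hat\theta\|_1-\langle z,\hat\theta\rangle\big)\le2\langle g,\Delta\rangle .$$
The bracket is at least $\|\Delta_{S^c}\|_1/2$. By hypothesis, the right side is at most $2r\|\Delta\|_T+\frac{3\lambda}8\|\Delta_{S^c}\|_1$. Therefore
$$\|\Delta\|_T^2+\frac\lambda8\|\Delta_{S^c}\|_1\le2r\|\Delta\|_T .$$
This gives the first two bounds, and the RE condition gives the third. ∎

## B Proofs for Subweibull Random Vectors under α-Mixing

### B.1 Moment Inequalities and the Deviation Bound

**Lemma 2.** Let $U_t,V_t$ be fixed linear functions of $(X_t,Y_t)$ with ψ-norms at most one. For an interval $I$ of length $n$ and $k\ge2$,
$$\Big|\sum_{t\in I}(U_tV_t-\mathbb EU_tV_t)\Big|_k\le C\big(\sqrt{nk}+k^{1/\gamma}\big).$$

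*Proof.* We have $|U_tV_t|_k\le(2k)^{2/\gamma_2}$ for all $k\ge1$. This settles $n<4$, and shows that Fact 3 applies to a constant multiple of the summands. Integrating that tail bound, capped at one, gives $C\{\sqrt{nk}+(k+\log n)^{1/\gamma}\}$. Now use $(\log n)^{1/\gamma}\le C\sqrt n$. ∎

**Lemma 3.** Let $Z\in\mathbb R^p$ satisfy $|w'Z|_{2L}\le x$ for all unit vectors $w$. For each $b>0$, with probability at least $1-e^{-bL}$,
$$\|Z\|_\infty\le C_bx,\qquad\|Z_S\|_2\le C_bx\sqrt{\lceil d/L\rceil}.$$

*Proof.* Split $S$ into $\lceil d/L\rceil$ pieces of at most $L$ coordinates. Take a $1/2$-net, of size at most $5^L$, of the unit sphere of each piece. Together with the coordinate vectors, this makes at most $e^{3L}$ directions. By Markov's inequality, $|w'Z|\le e^{(b+3)/2}x$ in all of them with probability at least $1-e^{-bL}$. The norm of $Z$ on each piece is then at most twice this bound. ∎

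*Proof of Proposition 1.* Lemma 2 gives $|w'g^I|_{2L}\le C\sigma\lambda_0$ for unit $w$. Apply Lemma 3. ∎

The next lemma allows the direction to depend on the past.

**Lemma 4.** Let $u\in\mathbb R^d$ be $\mathcal A$-measurable with $\|u\|_2\le1$. Let $Z\in\mathbb R^d$ be $\mathcal B$-measurable with $|a'Z|_{4L}\le x$ for all fixed unit vectors $a$. If $\alpha(\mathcal A,\mathcal B)\le d^{-4L}$, then $|u'Z|_{2L}\le3x$.

*Proof.* Expand $(u'Z)^{2L}$ into $d^{2L}$ terms, each a monomial in $u$ times a monomial in $Z$. The first factor is bounded by one. By Hölder's inequality, the second has $|\cdot|_2$ norm at most $x^{2L}$. Let $\tilde u$ be a copy of $u$ independent of $Z$. Fact 1 gives
$$\mathbb E(u'Z)^{2L}\le\mathbb E(\tilde u'Z)^{2L}+8d^{2L}\alpha(\mathcal A,\mathcal B)^{1/2}x^{2L}\le9x^{2L}.\qquad∎$$

### B.2 Proof of the RE Bound

**Lemma 5.** Let $M_1,\dots,M_n$ be positive semidefinite $d'\times d'$ random matrices adapted to a filtration $(\mathcal G_i)$. Write $\mathbb E_i$ for expectation given $\mathcal G_i$. Suppose that, on events $\Omega_i\in\mathcal G_{i-1}$,
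$$\mathbb E_{i-1}M_i\succeq\mu I,\qquad\sup_{\|a\|_2=1}\mathbb E_{i-1}(a'M_ia)^2\le D,\qquad\mathbb E_{i-1}M_i^2\preceq RI .$$
Then
$$\mathbb P\Big(\bigcap_i\Omega_i\ \cap\ \Big\{\lambda_{\min}\Big(\sum_iM_i\Big)\le\frac{n\mu}4-\frac R\mu\log d'\Big\}\Big)\le\exp\Big(-\frac{n\mu^2}{32D}\Big).$$

*Proof.* Put $\eta=\mu/R$, $Q_i=\exp(-\eta\sum_{l\le i}M_l)$ and $P_i=Q_i/\mathrm{tr}\,Q_i$. Define
$$Z_i=\eta^{-1}\mathrm{tr}\big(P_{i-1}(I-e^{-\eta M_i})\big)\ge0 .$$
The Golden–Thompson inequality gives $\mathrm{tr}\,Q_i\le(1-\eta Z_i)\,\mathrm{tr}\,Q_{i-1}$. Since $\mathrm{tr}\,Q_0=d'$,
$$\lambda_{\min}\Big(\sum_iM_i\Big)\ge\sum_iZ_i-\frac{\log d'}\eta .$$

For $x\ge0$ we have $x-\eta x^2/2\le(1-e^{-\eta x})/\eta\le x$. On $\Omega_i$, the left inequality gives $\mathbb E_{i-1}Z_i\ge\mu/2$. The right inequality, with Jensen's inequality over the eigenvectors of $P_{i-1}$, gives $\mathbb E_{i-1}Z_i^2\le D$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and conditioning successively, we get for $x>0$
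$$\mathbb E\prod_i\mathbf 1_{\Omega_i}e^{-xZ_i}\le\exp\big(-nx\mu/2+nx^2D/2\big).$$
Apply Markov's inequality with $x=\mu/(4D)$ to the event $\sum_iZ_i\le n\mu/4$. ∎

*Proof of Proposition 2.*

**Step I: A reduction.** By Lemma 2 and a union bound, all entries of $\hat\Gamma-\Sigma$ are at most $C\lambda_0$ in absolute value with probability at least $1-e^{-4L}$. On this event $\max_j\hat\Gamma_{jj}\le C$. If $p\lambda_0$ is below a small constant, then $\hat\Gamma\succeq\kappa I/2$ and we are done. Otherwise $T\le Cp^2L^{2/\gamma}$, so we may assume $\log T\le CL$.

**Step II: Conditional moments.** Let $m=\lceil C_1L^{1/\gamma_1}\rceil$ and $n=\lfloor T/(2m)\rfloor$. For $i\le n$, set
$$B_i=((2i-1)m,\,2im],\qquad\Gamma_i=\frac1m\sum_{t\in B_i}X_tX_t',\qquad\mathcal G_i=\sigma(X_t:t\le2im).$$
Let $\Omega_i$ be the event that
$$\big|\mathbb E_{i-1}\xi-\mathbb E\xi\big|\le\frac{\min(\kappa,1)}{2p^2}$$
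for every $\xi$ that is an entry of $\Gamma_i$ or a product of two entries. Each such $\xi$ has $|\xi|_2\le C$. By Fact 1 and Markov's inequality, for $C_1$ large,
$$\mathbb P\Big(\bigcup_i\Omega_i^c\Big)\le CTp^6\alpha(m)^{1/2}\le e^{-4L}.$$

Fix a set $U$ of coordinates and let $M_i$ be the principal submatrix of $\Gamma_i$ on $U$. For a unit vector $a$ supported on $U$, we have $\mathbb E(a'M_ia)^2\le C$. Lemma 2 with $k=2$ gives
$$\mathbb E\|M_ia\|_2^2\le\|\Sigma a\|_2^2+\sum_{j\in U}\mathrm{Var}(e_j'\Gamma_ia)\le C(1+|U|/m).$$
On $\Omega_i$, conditioning changes each of these two moments by at most one, because $\|a\|_1^2\le p$. It changes the mean of $M_i$ by at most $\kappa/2$ in operator norm. So Lemma 5 applies with
$$\mu=\kappa/2,\qquad D=C,\qquad R=C(1+|U|/m).$$
The events $\Omega_i$ are the same for all $U$.

**Step III: Union over supports.** For $\epsilon_0$ small, (3) gives $n\ge T/(4m)$, $L\le C\epsilon_0n$ and $dL/m\le4\epsilon_0^2n$. Let $k_0=\lfloor c_2n/L\rfloor$. Consider the sets $U$ obtained by adding at most $k_0$ coordinates to $S$. There are at most $(p+1)^{k_0}\le e^{c_2n}$ of them, and each satisfies
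$$R\log|U|\le C(L+dL/m+k_0L)\le C(\epsilon_0+c_2)n .$$
Choose $c_2$ small, and then $\epsilon_0$ small. Then $k_0\ge\max\{1,cT/(mL)\}$. By Lemma 5, outside a further event of probability $e^{-cn}\le e^{-4L}$, we have $\lambda_{\min}(\sum_iM_i)\ge n\mu/8$ for all these sets. Consequently
$$\|v\|_T^2\ge c\|v\|_2^2\quad\text{whenever }v_{S^c}\text{ has at most }k_0\text{ nonzero entries}.\tag{5}$$

**Step IV: Extension to all vectors.** Fix $v$ with $w=v_{S^c}\ne0$. Let $\tilde w$ be the average of $k_0$ independent vectors, each equal to $\|w\|_1\mathrm{sign}(w_j)e_j$ with probability $|w_j|/\|w\|_1$. Its mean is $w$. Apply (5) to $v_S+\tilde w$ and average over $\tilde w$:
$$c\|v\|_2^2\le\|v\|_T^2+\frac{\|w\|_1^2}{k_0}\max_j\hat\Gamma_{jj}.$$
This proves the first assertion.

**Step V: The β-mixing case.** It suffices to prove (5) with $k_0=\lfloor c_3T/L\rfloor$. Let $\nu\in(0,1/4)$ be a constant chosen below. Take $m_0$ with $\beta(m_0)\le\nu$, and enlarge $C_1$ so that $m\ge m_0$ and $n\beta(m)\le e^{-4L}$.

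By Fact 2, the $n$ blocks coincide with independent copies with probability at least $1-e^{-4L}$. In each copy, select $\lfloor m/m_0\rfloor$ times spaced $m_0$ apart. Apply Fact 2 again within each copy, randomizing independently across copies. This produces $n_0=n\lfloor m/m_0\rfloor\ge T/(8m_0)$ iid vectors $X_t^*$. The fractions of mismatched vectors in the different blocks are independent and have mean at most $\nu$. By Hoeffding's inequality, there are at most $2\nu n_0$ mismatches with probability at least $1-e^{-2n\nu^2}$.

Fix $U$ and a subset of $n_0-\lfloor2\nu n_0\rfloor$ selected times. Apply Lemma 5 to the matrices $X_t^*X_t^{*\prime}$ restricted to $U$, with $\mu=\kappa$, $D=C$ and $R=C|U|$. The failure probability is at most $e^{-c_4n_0}$, where $c_4$ does not depend on $\nu$.

Choose $\nu$ so that there are at most $e^{c_4n_0/4}$ subsets of times. Then choose $c_3$ and $\epsilon_0$ so that there are at most $e^{c_4n_0/4}$ sets $U$, and so that $(R/\mu)\log|U|\le C(\epsilon_0^2+c_3)T\le n_0\mu/16$. Take a union bound over both choices. One of the subsets contains no mismatch, and it yields (5). For $\epsilon_0$ small, each of the four exceptional events used has probability at most $e^{-4L}$, and $4e^{-4L}\le e^{-3L}$. ∎

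### B.3 Proof of Proposition 3

The assumptions are invariant under time reversal, so we may assume that $u$ depends on the first half. Let $J=\lceil1/\gamma_1\rceil$ and $h=\lfloor T/(5J)\rfloor$. By (3), $T$ is large and $h\ge cT$. For $i=1,\dots,J$, set
$$I_i=\lceil T/2\rceil+((2i-1)h,\,2ih]\subseteq\{1,\dots,T\},\qquad\Gamma^{(i)}=\frac1h\sum_{t\in I_i}X_tX_t'.$$
Condition (3) also gives $h\ge c\sqrt d\,L^{1/\gamma_1}/\epsilon_0$. Hence $\alpha(h)\le d^{-4L}$ when $\epsilon_0$ is small.

Starting from $u_0=u$, define
$$a_i=\Sigma^{-1}u_{i-1},\qquad z_i=u_{i-1}-\Gamma^{(i)}a_i=(\Sigma-\Gamma^{(i)})\Sigma^{-1}u_{i-1},\qquad u_i=(z_i)_S .$$
The vector $u_{i-1}$ is supported on $S$ and is determined at least $h$ steps before $I_i$ begins.

For fixed unit vectors $w,a$, Lemma 2 gives $|w'(\Sigma-\Gamma^{(i)})\Sigma^{-1}a|_{4L}\le C\lambda_0$. By Lemma 4, the vector $Z=z_i/\|u_{i-1}\|_2$, with $0/0=0$, satisfies $|w'Z|_{2L}\le C\lambda_0$ for all unit $w$. The same is then true of $\Sigma^{-1}Z$.

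Apply Lemma 3 to both vectors. Since $d>L$, we have $\lambda_0\sqrt{\lceil d/L\rceil}\le2\epsilon_0L^{-1/2}$. So for $\epsilon_0$ small, with probability at least $1-e^{-3L}$, all $i\le J$ satisfy
$$\|z_i\|_\infty\le C\lambda_0\|u_{i-1}\|_2,\qquad\|u_i\|_2\le L^{-1/2}\|u_{i-1}\|_2,\qquad\|(\Sigma^{-1}z_i)_S\|_2\le\|u_{i-1}\|_2 .$$
On this event,
$$a_i'\Gamma^{(i)}a_i=u_{i-1}'\Sigma^{-1}u_{i-1}-u_{i-1}'\Sigma^{-1}z_i\le C\|u\|_2^2 .$$

The recursion telescopes to
$$u=\sum_{i=1}^J\Gamma^{(i)}a_i+\sum_{i=1}^J(z_i)_{S^c}+u_J .$$
Because $\Gamma^{(i)}\preceq(T/h)\hat\Gamma$, the Cauchy–Schwarz inequality gives $|v'\Gamma^{(i)}a_i|\le C\|u\|_2\|v\|_T$. Therefore
$$|\langle u,v\rangle|\le C\|u\|_2\big(\|v\|_T+\lambda_0\|v_{S^c}\|_1+L^{-1/(2\gamma_1)}\|v\|_2\big).$$
On the event of Proposition 2, the last term in the bracket is at most $C\|v\|_T+C\sqrt{L/T}\,\|v_{S^c}\|_1$. ∎

### B.4 Proof of Theorem 2

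Fix a response, and use the notation of Section 2.3. Put $d=|S|$, $N=\lceil d/L\rceil$ and $\sigma=\|W_t\|_\psi$. Lemma 1 gives $\sigma\le1+\|\bar\theta\|_2\le C$ and $d\lambda^2\le C$. So for any fixed $\epsilon\le\epsilon_0$, a large enough $A$ ensures
$$\sigma\lambda_0\le\epsilon\lambda,\qquad d\lambda_0^2\le\epsilon^2.\tag{6}$$
In the setting of Remark 2, Lemma 1 gives $d\le Cs_*$ and $\sigma\le\sigma_0+C\sqrt{s_*}\,\lambda$, so (6) holds there too.

Write $g=g^1+g^2$ for the contributions of the two halves of the sample. By Proposition 1 and (6),
$$\|g\|_\infty\le C\epsilon\lambda,\qquad\|g^1_S\|_2+\|g^2_S\|_2\le C\epsilon\lambda\sqrt N .$$
We now verify (2) with $r=\lambda\sqrt N$, for $\epsilon$ small.

- If $d=0$, it is trivial, and Theorem 1 gives $\Delta=0$.
- If $1\le d\le L$, use Proposition 2, where $\tau\le\lambda_0\le1$. This gives $\langle g_S,v\rangle\le C\epsilon\lambda(\|v\|_T+\|v_{S^c}\|_1)$.
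- If $d>L$, apply Proposition 3 to $g_S^1$ and $g_S^2$. Since $\sqrt N\lambda_0\le\epsilon$, this gives $\langle g_S,v\rangle\le C\epsilon\lambda\sqrt N\|v\|_T+C\epsilon^2\lambda\|v_{S^c}\|_1$.

Theorem 1 and Proposition 2 now yield
$$\|\Delta\|_T^2\le4\lambda^2d,\qquad\|\Delta\|_2^2\le C\lambda^2N(1+\tau N)\le C\lambda^2d\Big(1+\frac{\tau d}{L^2}\Big).$$
The last inequality uses $\tau\le1$ when $N=1$, and $N\le2d/L$ otherwise.

By Lemma 1 and (6), $d\le C\min\{s_*,T/L\}$. Hence
$$\frac{\tau d}{L^2}\le CL^{1/\gamma_1-2}\min\{1,s_*L/T\},$$
which is bounded when $\gamma_1\ge1/2$. In the β-mixing case $\tau=L/T$, so $\tau d\le C$ for every $\gamma_1$. In all cases $\|\Delta\|_2^2\le C\omega\lambda^2d$.

It remains to pass from $\bar\theta$ to $\theta^\star$. Their difference is deterministic, and $\lambda_0\le2$. So Lemma 2 gives $\|\bar\theta-\theta^\star\|_T^2\le C\|\bar\theta-\theta^\star\|_2^2$ with probability at least $1-e^{-3L}$. Apply the triangle inequality and Lemma 1, and sum over the responses. The total failure probability is at most $8qe^{-3L}\le\delta$. ∎

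## C Proof of the Lower Bounds

The processes below have ψ-norms at most $C$ and satisfy $\Sigma\succeq I$. Multiplying all data by one constant gives Assumption 2. This leaves the lasso path unchanged, up to rescaling $\lambda$.

### C.1 The Range $T\le(\log p)^{2/\gamma-1}$

Let $\epsilon=1/10$ in part (a) and $\epsilon=\min\{b/2,1/10\}$ in part (b). For a large constant $a\ge1$, put
$$H=(\epsilon\log p)^{1/\gamma_2},\qquad\ell=\big\lfloor(\epsilon\log p/a)^{1/\gamma_1}\big\rfloor,\qquad\Lambda=\ell H^2/T .$$
Then $\Lambda\le1$, and $s\Lambda^2$ has the order of the right side of (4). We use one of two stationary processes $\zeta_t\in\{0,\pm H\}^{2p}$.

**Process (a).** For each label $(j,\pm)$ with $j\le2p$, take an independent Poisson process of integer intervals. Each interval of length $k$ has mean multiplicity $\mu_k=p^{-\epsilon}e^{-ak^{\gamma_1}}$. Set
$$\zeta_{tj}=H\big(\mathbf 1\{t\text{ is covered with label }(j,+)\}-\mathbf 1\{t\text{ is covered with label }(j,-)\}\big).$$

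**Process (b).** Take one Poisson process of intervals of length $\ell$, each with mean multiplicity $\nu=e^{-a\ell^{\gamma_1}}$. Attach to every point of this process an independent vector with iid entries. Each entry is $H$ or $-H$ with probability $p^{-\epsilon}/2$ each, and zero otherwise. If exactly one interval covers $t$, let $\zeta_t$ be its vector. Otherwise let $\zeta_t=0$.

Let $G_t$ be iid $N(0,I_p)$, independent of $\zeta$, and define
$$X_{tj}=Y_{tj}=G_{tj}\quad(j\le s),\qquad X_{tj}=G_{tj}+\zeta_{tj},\quad Y_{tj}=\zeta_{t,p+j}\quad(j>s).$$
Column $k$ of $\Theta^\star$ is $e_k$ for $k\le s$ and zero otherwise. Appendix D verifies the assumptions.

Call an index $j$ *marked* if $\zeta_{tj}=H$ for $1\le t\le\ell$ and $\zeta_{tj}=0$ for $\ell<t\le T$. Let $\mathcal E$ be the event on which:

1. at least $p^{3/4}$ responses $k>s$ have $p+k$ marked;
2. some marked $j_0\in\{s+1,\dots,p\}$ has $\sum_{t\le\ell}G_{tj_0}\ge0$;
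3. $\max_j\hat\Gamma_{jj}\le C_2$, and $\hat\Gamma_{kk}\ge1/2$ for all $k\le s$.

Since $T\ge(\log p)^{1/\gamma}$, Lemma 2 and the chi-squared tail bound show that item 3 fails with probability at most $1/p$, for a suitable $C_2\ge1$.

In process (a), take $a$ so large that $\sum_kk\mu_k\le p^{-\epsilon}$. An index $j$ is marked if the only interval with label $(j,\pm)$ that meets $[1,T]$ is one copy of $[1,\ell]$ with sign $+$. These events are independent over $j$. Each has probability at least $\mu_\ell\exp(-2Tp^{-\epsilon})\ge p^{-2\epsilon}/2$. Hence $\mathbb P(\mathcal E)\to1$.

In process (b), $p^{-\epsilon}\le\nu\le p^{-\epsilon/2}$ for large $p$. With probability $\nu e^{-(T+\ell-1)\nu}\ge p^{-\epsilon}/2$, the only interval that meets $[1,T]$ is one copy of $[1,\ell]$. Given this, the indices are marked independently with probability $p^{-\epsilon}/2$. Hence $\mathbb P(\mathcal E)\ge p^{-\epsilon}/4-1/p\ge p^{-b}$.

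The matrix $\mathbf X$ has a density. So almost surely, for every response and every $\lambda>0$, the lasso solution is unique and has at most $T$ nonzero entries [18]. We show that on $\mathcal E$, the bound (4) holds for all $\lambda>0$ at once.

**Small penalties, $\lambda\le\Lambda$.** Take a response $k$ from item 1, with lasso column $\hat\theta$. Item 2 gives $T^{-1}\sum_tX_{tj_0}Y_{tk}\ge\Lambda$. The optimality condition at $j_0$ therefore forces $(\hat\Gamma\hat\theta)_{j_0}\ge\Lambda/2$. Thus
$$\frac\Lambda{2\sqrt{C_2}}\le\|\hat\theta\|_T\le\sqrt{C_2}\,\|\hat\theta\|_1\le\sqrt{C_2T}\,\|\hat\theta\|_2 .$$
The true column is zero. Summing over these responses, both errors are at least $cp^{3/4}\Lambda^2/T$. This exceeds $s\Lambda^2$ for large $p$.

**Large penalties, $\lambda>\Lambda$.** Take $k\le s$ and put $x=\Lambda/(2C_2)$. The objective at $(1-x)e_k$ is
$$x^2\hat\Gamma_{kk}+\lambda(1-x)\le\lambda(1-x/2).$$
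So $\|\hat\theta\|_1\le1-x/2$, and hence $\|\hat\theta-e_k\|_2\ge x/2$.

If $\hat\theta=0$, the prediction error of this column is $\hat\Gamma_{kk}\ge1/2$. Otherwise, the optimality condition at a nonzero coordinate gives $\lambda/2\le\sqrt{C_2}\|\hat\theta-e_k\|_T$. Summing over $k\le s$, both errors are at least $cs\Lambda^2$.

### C.2 The Range $T>(\log p)^{2/\gamma-1}$

Here the first term in (4) dominates, and a standard iid example serves for both parts. Let $X_t\sim N(0,I_p)$. Choose $j_1,\dots,j_s$ independently and uniformly from $s$ disjoint groups, each of at least $\sqrt p/2$ coordinates. Let
$$Y_{tk}=\mu X_{tj_k}+\varepsilon_{tk}\quad(k\le s),\qquad Y_{tk}=\varepsilon_{tk}\quad(k>s),$$
with independent standard Gaussian noise and $\mu^2=\log p/(100T)$.

The mutual information between $j_k$ and the data is at most $T\mu^2/2$. By Fano's inequality, for large $p$ any decoder finds $j_k$ with probability at most $1/20$. With probability tending to one, the vectors $\mu e_j$ are $\mu$-separated in both $\|\cdot\|_2$ and $\|\cdot\|_T$.

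Decode each lasso column to the nearest such vector, once in each seminorm. A wrong decision costs squared error at least $\mu^2/4$. By Markov's inequality, each decoder is wrong on at least half of the $s$ columns with probability at least $9/10$. So (4) has probability at least $1/2$ on average over $(j_k)$, and hence for some fixed choice. This completes the proof of Theorem 3. ∎

## D Verification of Assumptions for the Examples

**Tails.** We use the following consequence of [10, Theorem 3.1]. For $\gamma_2\le2$, a vector with independent centered coordinates of ψ-norm at most one has ψ-norm at most a constant depending on $\gamma_2$.

A variable with values in $\{0,\pm H\}$ that is nonzero with probability at most $2p^{-\epsilon}=2e^{-H^{\gamma_2}}$ has bounded ψ-norm. This covers process (a). In process (b), $\zeta_t$ is distributed as such a vector times an independent indicator. In Example 1, a product of two standard Gaussians has bounded ψ-norm with $\gamma_2=1$.

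**Mixing in Example 1.** For Gaussian families, maximal correlation equals the largest correlation between linear combinations. So $\alpha(n)\le\phi^n$ in every dimension. The data determine $\xi_t$, and $(p+q)^{-1}\sum_j\xi_{0j}\xi_{nj}$ tends to $\phi^{2n}$ in probability. Under the product of the marginals it tends to zero. Hence $\beta(n)\to1$.

**Mixing of process (b).** Adjoining the independent iid sequence $G_t$ does not increase the mixing coefficients, so here and below we consider only $\zeta$. Delete the intervals that contain both $0$ and $n$. This makes the past and the future independent, and it alters the process with probability at most $\ell\nu$. Hence, for $n<\ell$ and $a$ large,
$$\beta(n)\le3\ell\nu\le e^{-c_0\ell^{\gamma_1}}\le e^{-c_0n^{\gamma_1}}.$$
For $n\ge\ell$ we have $\beta(n)=0$.

**Mixing of process (a).** Regard all labeled intervals as one Poisson process, and let $\mathcal H$ be the $L^2$ space of its intensity. Let $\mathcal H_-$ consist of the functions that depend only on the label and on $I\cap(-\infty,0]$, and vanish when this intersection is empty. Define $\mathcal H_+$ in the same way using $[n,\infty)$.

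The past of $\zeta$ is a function of the Poisson counts grouped by label and by intersection with $(-\infty,0]$. So in the Wiener–Itô chaos expansion [11, Ch. 18], a square integrable function of the past has its kernel of order $k$ in $\mathcal H_-^{\otimes k}$. The same holds for the future and $\mathcal H_+$.

Let $\rho\le1$ be the norm of the product of the orthogonal projections onto $\mathcal H_-$ and $\mathcal H_+$. On tensors of order $k$ the corresponding norm is $\rho^k\le\rho$. Different orders are orthogonal. Therefore any function of the past and any function of the future have correlation at most $\rho$, and $\alpha(n)\le\rho$.

For $f_\pm\in\mathcal H_\pm$, only the intervals $[1-i,\,n+j-1]$ with $i,j\ge1$ contribute to $\langle f_-,f_+\rangle$. Write $f_-(o,i)$ and $f_+(o,j)$ for the values on such an interval with label $o$. Then
$$\langle f_-,f_+\rangle=\sum_o\sum_{i,j\ge1}\mu_{i+j+n-1}f_-(o,i)f_+(o,j),\qquad\|f_\pm\|^2\ge\sum_o\sum_{i\ge1}\mu_if_\pm(o,i)^2 .$$
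With $k=i+j+n-1$ we have $\max(i,j)\le k$ and $\min(i,j)\le k/2$. The Cauchy–Schwarz inequality gives
$$\rho^2\le\sum_{i,j\ge1}\frac{\mu_{i+j+n-1}^2}{\mu_i\mu_j}\le\sum_{k>n}k\exp\big(-a(1-2^{-\gamma_1})k^{\gamma_1}\big).$$
For $a$ large this is at most $\exp(-2c_0n^{\gamma_1})$ for all $n\ge1$, uniformly in $p$. So Assumption 3 holds. ∎
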